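\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Kh}{\widehat{\boldsymbol{K}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1.}\ \ }
\newcommand{\epf}{\hfill$\Box$\bigskip}

\begin{document}
\title{Limits of Improvement by Aggregated Observations for Hierarchical Bayes Estimators in Large Hypergeometric Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From a population of size $K$, $L$ sampled individuals are fully classified and $L'$ more are classified by subgroup only. Under the symmetric multinomial prior and squared error loss, the second sample is known to improve the Bayes estimator when $2L+L'\ge K$. We study how far this extends to mixtures of multinomial priors, when $K$ is large and the sampling fractions have positive limits. First, let only the subgroup probabilities be random, and let a positive fraction of the population remain unsampled. For two subgroups, $2L+L'>K$ gives dominance for every hyperprior that is regular at the edges of its support. For three or more subgroups, no such sampling fractions work for all hyperpriors. If the hyperprior has a given strictly convex support, with interior points and inside the open simplex, then the second sample must reduce the unobserved part by a factor of the order of the square root of a condition number. Our upper and lower bounds on this factor differ by a factor of at most two when $L\ge K/2$. Second, if all cell probabilities are random, an arbitrarily small symmetric perturbation of the multinomial prior can make even an aggregated census multiply the risk by any prescribed constant at some populations.
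\end{abstract}

\section{Introduction}
Surveys often supplement a fully classified sample with a second sample for which only aggregated counts are recorded. Conditioning on more data cannot increase the Bayes risk, but it can increase the frequentist risk of a Bayes estimator at particular parameter values. Hamura (2021, 2022a) gave conditions that exclude this in Poisson and multinomial models. For sampling without replacement from $K$ individuals in $m$ subgroups of $n$ categories each, Hamura (2022b) used the symmetric multinomial prior. He showed that adding $L'$ aggregated observations to $L$ direct observations gives a dominating estimator if $2L+L'\ge K$, and that this condition is necessary when $m$ divides $K$.

Under that prior the individuals are independent, so the sample carries no information about the unsampled individuals. The usual remedy, as in Ericson (1969), is to put a hyperprior on the multinomial probabilities. The Bayes estimators are then nonlinear in general, and the moment calculation behind Hamura's theorem is no longer available.

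In this paper, we show how much of the theorem survives in large populations with proportional sample sizes. We begin with hyperpriors on the subgroup probabilities. For $m=2$, the threshold is unchanged for every hyperprior that is regular at the edges of its support, except that we do not treat the case of equality (Theorem \ref{thm:dom}). For $m\ge3$, a second condition is needed, and we find its order for hyperpriors with a given strictly convex support inside the open simplex (Theorems \ref{thm:dom} and \ref{thm:low}). We then show that, for symmetric hyperpriors on all the cell probabilities with $m,n\ge2$, even an aggregated census does not guarantee improvement (Theorem \ref{thm:cell}).

Whether more data reduce the risk has also been studied in the theory of learning curves. Loog and Viering (2022) survey counterexamples, including Bayesian ones, Hart and Rinott (2022) treat posterior probabilities, and Sellke and Yin (2025) prove monotonicity for some maximum likelihood estimators. We are not aware of an earlier dominance threshold that is valid for general hyperpriors. Our positive result compares two posteriors under an artificial coupling of the samples. The argument is exact in the normal model, where it applies to every hyperprior in every dimension (Proposition \ref{prp:normal}). The link between relative entropy and squared error under a wrong prior is familiar from Verd\'u (2010), and our summation by parts uses the exchangeable pairs of Stein (1986). The counterexamples exploit the known inflation of risk caused by consistent model selection (see, for example, Yang (2005)).

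\section{The Problem}
Fix $m\ge2$ and $n\ge1$. The unknown table $\K=(K_{i,j})\in\mathbb N_0^{m\times n}$ has known total $K$, and a dot denotes summation over an index. A simple random sample of size $L$, drawn without replacement, gives the cell counts $\X=(X_{i,j})$. A simple random sample of size $L'$ from the remaining individuals gives the subgroup counts $\Y=(Y_i)$. The risk of an estimator is
\[
R(\Kh,\K)=E|\Kh-\K|^2,
\]
where $|\cdot|$ is the Euclidean norm. We put $M=L+L'$ and let $K\to\infty$ with
\begin{equation}\label{eq:frac}
L/K\to\alpha,\qquad M/K\to\beta,\qquad 0<\alpha<\beta\le1 .
\end{equation}
In the limit, the second sample multiplies the number of unobserved individuals by
\[
t=(1-\beta)/(1-\alpha).
\]

Let $\Delta$ be the probability simplex in $\mathbb R^m$, let $\Delta^\circ$ be its interior, and let $\Hc=\{u\in\mathbb R^m:\sum_iu_i=0\}$. Interiors and balls are relative to the affine hull of the simplex in question. Put $\theta=(K_{i,\cdot}/K)_{i=1}^m$, $T_L=(X_{i,\cdot})_{i=1}^m$ and $T_M=T_L+\Y$. Throughout, $N$ stands for $L$ or $M$, and $a$ stands for the corresponding limit $\alpha$ or $\beta$. The vector $T_N$ is multivariate hypergeometric with sample size $N$. We write $\xi_N=T_N-N\theta$. By Hoeffding (1963),
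\begin{equation}\label{eq:hoef}
P(|\xi_{N,i}|\ge s)\le2\exp(-2s^2/N),\qquad s>0 .
\end{equation}

\section{Bayesian Estimators}
Given cell probabilities $(p_{i,j})$, let $\K$ be multinomial with $K$ trials. Let $(p_{i,j})$ have a hyperprior $\nu$ on the open simplex. Hyperpriors never depend on $K$. We call the prior a \emph{subgroup prior} if
\[
p_{i,j}=p_i/n,\qquad p=(p_i)_{i=1}^m\sim\mu,\qquad \mu(\Delta^\circ)=1 .
\]
Hamura's prior is the case where $\mu$ is the point mass at $(1/m,\dots,1/m)$. For a subgroup prior, let $\Pi_N(dp)\propto\prod_ip_i^{T_{N,i}}\mu(dp)$, write $\av{\cdot}_N$ for expectation under $\Pi_N$, and put $u=p-\theta$.

\begin{prp}\label{prp:est}\hfill
\begin{itemize}
\item[\rm(i)] The Bayes estimators are
\begin{align*}
\widehat K_{i,j}(\X)&=X_{i,j}+(K-L)E[p_{i,j}\mid\X],\\
\widehat K_{i,j}(\X,\Y)&=X_{i,j}+Y_i\,E[p_{i,j}/p_{i,\cdot}\mid\X,\Y]+(K-M)E[p_{i,j}\mid\X,\Y],
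\end{align*}
where the likelihoods are $\prod_{i,j}p_{i,j}^{X_{i,j}}$ and $\prod_{i,j}p_{i,j}^{X_{i,j}}\prod_ip_{i,\cdot}^{Y_i}$, respectively.
\item[\rm(ii)] For a subgroup prior, their risks are $W+R_L/n$ and $W+R_M/n$, where
\[
W=E\sum_{i,j}\Big(X_{i,j}-K_{i,j}-\frac{X_{i,\cdot}-K_{i,\cdot}}n\Big)^2,\qquad
R_N=E\big|\xi_N+(K-N)\av u_N\big|^2 .
\]
Moreover, with $H_N=(K-N)^2E|\av u_N|^2+2(K-N)E[\xi_N\cdot\av u_N]$,
\begin{equation}\label{eq:diff}
R_M-R_L=-\frac{L'(2L+L'-K)}{K-1}(1-|\theta|^2)+H_M-H_L .
\end{equation}
\end{itemize}
\end{prp}

\pf{}Given $(p_{i,j})$, the cell counts of the first sample, the second sample and the unsampled individuals are independent multinomial vectors. This gives (i).

For (ii), split each row of the error into its mean and the deviations from that mean. The deviations are the same for both estimators and contribute $W$. The vector of row sums of the error is $\xi_N+(K-N)\av u_N$. Finally, \eqref{eq:diff} follows from $E|\xi_N|^2=N(K-N)(1-|\theta|^2)/(K-1)$.
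\epf

\section{Dominance}
In this section, the prior is a subgroup prior, $S\subset\Delta$ is the support of $\mu$, and $\beta<1$. For $\theta\in\Delta^\circ$, let $|u|_\theta^2=\sum_iu_i^2/\theta_i$, and define the condition number of the Fisher information by
\[
\kappa(\theta)=\frac{\max\{|u|^2:u\in\Hc,\ |u|_\theta=1\}}{\min\{|u|^2:u\in\Hc,\ |u|_\theta=1\}} .
\]
It equals $1$ if $m=2$ or if $\theta=(1/m,\dots,1/m)$. When $S\subset\Delta^\circ$, let $\kappa_S=\max_S\kappa$. Put
\[
b(a)=\sqrt{a(1-a)},\qquad h=2\,\frac{b(\alpha)-b(\beta)}{\beta-\alpha},\qquad
\rho=t^2\,\frac{\beta\{1+hb(\alpha)\}}{\alpha\{1+hb(\beta)\}} .
\]
Lemma \ref{lem:alg} shows that, when $\alpha+\beta\ge1$,
\begin{equation}\label{eq:rho}
\rho\le\min\{t,\ (2+1/\alpha)t^2\}<1 .
\end{equation}

We call $S$ \emph{strictly convex} if the midpoint of any two distinct points of $S$ is an interior point of $S$. Closed balls and single points are examples. When $m=2$, we identify $p$ with $p_1\in[0,1]$ and call $\mu$ \emph{regular} if it satisfies the following two conditions.
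\begin{itemize}
\item[(R1)] If $0\in S$, then near $0$ the measure $\mu$ has a density $p^{c-1}g(p)$, where $c>0$ and $g(0+)\in(0,\infty)$. The analogous condition holds at $1$.
\item[(R2)] If $x\in(0,1)$ is an endpoint of a component of $[0,1]\setminus S$, then $\mu([x-r,x+r])\ge r^A$ for some $A>0$ and all small $r>0$.
\end{itemize}
Every finite mixture of beta distributions and point masses in $(0,1)$ is regular. So is every distribution whose support is a closed interval in $(0,1)$.

\begin{thm}\label{thm:dom}
Assume \eqref{eq:frac} with $\beta<1$, and assume that $2L+L'>K$.
\begin{itemize}
\item[\rm(i)] If $m=2$ and $\mu$ is regular, then $\Kh(\X,\Y)$ dominates $\Kh(\X)$ for all large $K$.
\item[\rm(ii)] If $m\ge2$, $S\subset\Delta^\circ$ is strictly convex and $\kappa_S\rho<1$, then $\Kh(\X,\Y)$ dominates $\Kh(\X)$ for all large $K$.
\item[\rm(iii)] Let $m\ge2$ and $\mu$ be arbitrary. Every $\theta^*\in S\cap\Delta^\circ$ with $\kappa(\theta^*)\rho<1$ has a neighborhood such that, for all large $K$, $\Kh(\X,\Y)$ has strictly smaller risk than $\Kh(\X)$ whenever $\theta$ lies in that neighborhood.
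\end{itemize}
\end{thm}

The threshold cannot be lowered, since Hamura's prior is covered and dominance fails for it when $2L+L'<K$ and $m$ divides $K$. The least favorable populations in his theorem have equal subgroup totals. By (iii), the threshold suffices near these populations for every $m$ and every hyperprior whose support contains $(1/m,\dots,1/m)$.

The proof uses four lemmas.

\begin{lem}\label{lem:alg}
Let $\alpha+\beta\ge1$. Then \eqref{eq:rho} holds. If $q,v,q',v',c\ge0$ and
\begin{equation}\label{eq:key}
q'+\{1+hb(\beta)\}v'\le q+\{1+hb(\alpha)\}v+c,
\end{equation}
then $(1-\beta)^2(q'+2\beta v')\le\rho(1-\alpha)^2(q+2\alpha v)+2c$.
\end{lem}

\pf{}We have $b(\beta)\le b(\alpha)$, so $h\ge0$. Write $\alpha=\sin^2\phi$ and $\beta=\sin^2\psi$ with $0<\phi<\psi<\pi/2$. Then $h=-2\cot(\phi+\psi)$, and
\[
1+hb(\alpha)=2\alpha+\delta,\qquad 1+hb(\beta)=2\beta-\delta,\qquad
\delta=\frac{\sin(\psi-\phi)}{\sin(\psi+\phi)}\in(0,1).
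\]
Therefore,
\[
q'+2\beta v'\le\frac{2\beta}{2\beta-\delta}\{q'+(2\beta-\delta)v'\}
\le\frac{2\beta}{2\beta-\delta}\Big\{\frac{2\alpha+\delta}{2\alpha}(q+2\alpha v)+c\Big\}.
\]
Since $2\beta-\delta\ge1$, this proves the last assertion, and also $\rho\le(2+1/\alpha)t^2$. Finally, $\{1+hb(\alpha)\}/\{1+hb(\beta)\}\le b(\alpha)/b(\beta)$ and $t\beta/\alpha=b(\beta)^2/b(\alpha)^2$. Hence $\rho\le tb(\beta)/b(\alpha)\le t$.
\epf

We obtain \eqref{eq:key} from the following fact. If $\Pi\propto e^F\mu$ and $\Pi'\propto e^{F'}\mu$ are probability measures under which $F'-F$ is integrable, then
\begin{equation}\label{eq:jef}
\int(F'-F)\,d\Pi'-\int(F'-F)\,d\Pi={\rm KL}(\Pi'\|\Pi)+{\rm KL}(\Pi\|\Pi')\ge0 .
\end{equation}
We first give the argument in the normal model, where there are no error terms.

\begin{prp}\label{prp:normal}
Fix $\tau>0$ and $0<\sigma'<\sigma$. For a probability measure $\mu$ on $\mathbb R^d$, let $r_\sigma(\vartheta)$ be the squared error risk of the posterior mean of $\vartheta$, based on one ${\rm N}_d(\vartheta,\sigma^2I)$ observation and the prior $\mu*{\rm N}_d(0,\tau^2I)$. Then $r_{\sigma'}(\vartheta)\le r_\sigma(\vartheta)$ for all $\mu$ and all $\vartheta$ if and only if $\sigma\sigma'\le\tau^2$.
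\end{prp}

\pf{}We may take $\tau=1$ and $\vartheta=0$. Put $\alpha=1/(1+\sigma^2)$ and $\beta=1/(1+\sigma'^2)$, so that $\sigma\sigma'\le1$ is equivalent to $\alpha+\beta\ge1$. Write the observations as $\sigma G$ and $\sigma'G$ with the same standard normal $G$. The posterior means are $b(a)G+(1-a)\av u_a$, where $\av{\cdot}_a$ refers to the probability measure proportional to
\[
\exp\{b(a)G\cdot u-a|u|^2/2\}\,\mu(du).
\]
Let $q_a=E|\av u_a|^2$ and $v_a=E\av{|u-\av u_a|^2}_a$. These are finite, since the Gaussian weight gives $\av{|u|^2}_a=O(1+|G|^2)$. Integration by parts gives $E[G\cdot\av u_a]=b(a)v_a$, so the risk is
\[
d\,b(a)^2+(1-a)^2(q_a+2av_a).
\]
The expectation of \eqref{eq:jef} is
\begin{equation}\label{eq:normal}
\{b(\beta)-b(\alpha)\}\{b(\beta)v_\beta-b(\alpha)v_\alpha\}-\frac{\beta-\alpha}2(q_\beta+v_\beta-q_\alpha-v_\alpha)\ge0,
\end{equation}
which rearranges to \eqref{eq:key} with $c=0$. Lemma \ref{lem:alg} proves sufficiency. The point mass at $0$ proves necessity.
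\epf

We return to the hypergeometric model. In the next three lemmas, the populations vary with $K$, possibly along a subsequence, so that $\theta\to\theta^*\in\Delta$.

\begin{lem}\label{lem:conc}
Let $S^*$ be the set of maximizers of $\sum_i\theta_i^*\log p_i$ over $p\in S$, where $0\log0=0$. For each $r>0$, $E\,\Pi_N\{{\rm dist}(p,S^*)\ge r\}$ is exponentially small in $K$. If $\theta^*\in S$, then $S^*=\{\theta^*\}$.
\end{lem}

\pf{}Let $\lambda$ be the maximum, which is finite. The function $f(y,p)=\sum_iy_i\log p_i$ is upper semicontinuous on $\Delta\times\Delta$. Hence there is $c>0$ such that $f(y,p)\le\lambda-2c$ for all $y$ near $\theta^*$ and all $p\in S$ with ${\rm dist}(p,S^*)\ge r$.

Since $f(\theta^*,\cdot)$ is continuous at the points of $S^*$ and $\mu(\Delta^\circ)=1$, there is a compact set $B\subset\Delta^\circ$ with $\mu(B)>0$ on which $f(y,p)\ge\lambda-c$ for all $y$ near $\theta^*$. The posterior probability in question is thus at most $e^{-cN}/\mu(B)$ when $T_N/N$ is near $\theta^*$, and \eqref{eq:hoef} applies. The last assertion is Gibbs' inequality.
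\epf

\begin{lem}\label{lem:coup}
Let $\theta^*\in\Delta^\circ$ and $b_N=b(N/K)$. The marginal laws of $T_L$ and $T_M$ can be realized on one probability space so that
\[
E|\xi_N-\sqrt K\,b_NG|^4=O(1),\qquad N=L,M,
\]
where $G$ is a centered normal vector in $\Hc$ whose covariance has a limit that is nondegenerate on $\Hc$.
\end{lem}

\pf{}We use two published results. A univariate hypergeometric variable $T$ has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov (1982)). If independent centered variables $B_k$ have total variance $1$, then the $L^4$ Wasserstein distance from the law of $\sum_kB_k$ to ${\rm N}(0,1)$ is at most an absolute constant times $(\sum_kE|B_k|^6)^{1/4}$ (Bobkov (2018)). The sixth central moment of a Bernoulli variable is at most its variance. So if $T$ is the quantile transform of a standard normal $Z$, the fourth moment of $T-ET-\sqrt{{\rm Var}\,T}\,Z$ is bounded by an absolute constant.

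Take independent standard normal $Z_1,\dots,Z_{m-1}$. For both values of $N$, generate $T_{N,i}$ from $Z_i$ by the quantile transform of its conditional law given the earlier coordinates. Put $s_i=\sum_{j\ge i}\theta_j$, $c_i^2=\theta_i(1-\theta_i/s_i)$ and $A_i=\sum_{j<i}\xi_{N,j}$. The conditional law is hypergeometric, with population size $Ks_i$, $K\theta_i$ successes and sample size $Ns_i-A_i$. Its mean is $N\theta_i-\theta_iA_i/s_i$ and its variance is $Kb_N^2c_i^2+O(1+|A_i|)$. Its standard deviation is therefore $\sqrt Kb_Nc_i+O((1+|A_i|)/\sqrt K)$. By \eqref{eq:hoef},
\[
\xi_{N,i}+\theta_iA_i/s_i-\sqrt Kb_Nc_iZ_i
\]
is bounded in $L^4$. The lemma follows by induction on $i$, with $G_i=-(\theta_i/s_i)\sum_{j<i}G_j+c_iZ_i$ for $i<m$ and $G_m=-\sum_{j<m}G_j$.
\epf

\begin{lem}\label{lem:main}
If $\alpha+\beta\ge1$, $\theta^*\in S\cap\Delta^\circ$ and $\kappa(\theta^*)\rho<1$, then $\limsup(H_M-H_L)\le0$.
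\end{lem}

\pf{}By Lemma \ref{lem:conc}, there are $r_K\to0$ with $E\,\Pi_N\{|p-\theta^*|>r_K\}=o(K^{-2})$ for $N=L,M$. Restricting $\mu$ to $\{|p-\theta^*|\le r_K\}$ changes $H_N$ by $o(1)$. We make this restriction, so that $u\to0$ uniformly. Put
\[
\ell=(\log(p_i/\theta_i))_{i=1}^m,\qquad D=-\theta\cdot\ell=\{1/2+o(1)\}|u|_\theta^2 .
\]
Then $\Pi_N\propto\exp(\xi_N\cdot\ell-ND)\mu$. Define
\[
q_N=E|\av u_N|_\theta^2,\qquad v_N=E\av{|u-\av u_N|_\theta^2}_N,\qquad w=q_L+v_L+q_M+v_M+K^{-2},
\]
and define $\bar q_N$ and $\bar v_N$ in the same way with the Euclidean norm. Note that
\begin{equation}\label{eq:D}
E\av D_N=(q_N+v_N)/2+o(w).
\end{equation}

\emph{Step 1: summation by parts.} Write $T=T_N$. Swap a random sampled individual with a random unsampled one, and call the new count vector $T'$. The pair $(T,T')$ is exchangeable and $E[T'-T\mid T]=-K\xi_N/\{N(K-N)\}$. Hence, for any vector-valued function $f$,
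\begin{equation}\label{eq:stein}
E[\xi_N\cdot f(T)]=\frac1{2K}\sum_{i\ne j}E\big[(K_{i,\cdot}-T_i)T_j\,(e_i-e_j)\cdot\{f(T+e_i-e_j)-f(T)\}\big],
\end{equation}
where the $e_i$ are the coordinate vectors and terms with zero coefficient are omitted.

Take $f(T)=\av g_N$ with $g=u$ or $g=\ell$. Replacing $T$ by $T+e_i-e_j$ reweights the posterior by $p_i/p_j$. The scalar product on the right side of \eqref{eq:stein} is therefore
\[
{\rm Cov}_{\Pi_N}(g_i-g_j,\ p_i/p_j)\big/\av{p_i/p_j}_N .
\]
Write the covariance as half the expected product of increments between two independent posterior draws, and linearize the increments. Up to an error that is uniformly $o(\av{|u-\av u_N|^2}_N)$, the ratio equals
\[
{\rm Cov}_{\Pi_N}\Big(u_i-u_j,\frac{u_i}{\theta_i}-\frac{u_j}{\theta_j}\Big)\quad\text{for }g=u,\qquad
{\rm Var}_{\Pi_N}\Big(\frac{u_i}{\theta_i}-\frac{u_j}{\theta_j}\Big)\quad\text{for }g=\ell .
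\]
The ratio is bounded. By \eqref{eq:hoef}, $(K_{i,\cdot}-T_i)T_j=K^2b_N^2\theta_i\theta_j\{1+o(1)\}$ outside an event of probability $o(K^{-2})$. For $x\in\Hc$, we have
\[
\frac12\sum_{i,j}\theta_i\theta_j(x_i-x_j)\Big(\frac{x_i}{\theta_i}-\frac{x_j}{\theta_j}\Big)=|x|^2,\qquad
\frac12\sum_{i,j}\theta_i\theta_j\Big(\frac{x_i}{\theta_i}-\frac{x_j}{\theta_j}\Big)^2=|x|_\theta^2 .
\]
Consequently,
\begin{equation}\label{eq:parts}
E[\xi_N\cdot\av u_N]=Kb_N^2\bar v_N+o(Kw),\qquad E[\xi_N\cdot\av\ell_N]=Kb_N^2v_N+o(Kw).
\end{equation}

\emph{Step 2: the coupling error.} Each quantity above depends only on the marginal law of $T_L$ or of $T_M$, so we may use the coupling of Lemma \ref{lem:coup}. The vector $\Gamma=\xi_M/b_M-\xi_L/b_L\in\Hc$ has mean zero and is bounded in $L^4$. We claim that
\begin{equation}\label{eq:err}
E[\Gamma\cdot\av\ell_N]=o(Kw),\qquad N=L,M .
\end{equation}
The left side is $O(\sqrt w)$ by the Cauchy--Schwarz inequality, which suffices if $K^2w\to\infty$. Passing to subsequences, we may therefore assume that $K^2w$ is bounded.

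Consider the convex functions on $\Hc$ given by
\[
F(z)=\sqrt K\log\int\exp(\sqrt K\,z\cdot\ell-ND)\,d\mu,\qquad \Psi(z)=F(z)-F(0)-z\cdot\nabla F(0).
\]
With $\zeta=\xi_N/\sqrt K$, the gradient $\nabla F(\zeta)$ is the orthogonal projection of $K\av\ell_N$ onto $\Hc$. It is bounded in $L^2$. Since $0\le\Psi(z)\le z\cdot\nabla\Psi(z)$ and $E\zeta=0$, \eqref{eq:parts} gives
\[
E\Psi(\zeta)\le\sqrt K\,E[\xi_N\cdot\av\ell_N]=O(K^{-1/2}).
\]
The vector $\zeta$ has a nondegenerate normal limit. Thus the infimum of $\Psi$ over any fixed nonempty open set tends to zero. Apply this near the vertices of a large simplex. Convexity then shows that $\Psi\to0$, and hence $\nabla\Psi\to0$, uniformly on bounded sets.

It follows that $\nabla F(\zeta)-\nabla F(0)\to0$ in probability. In particular, $\nabla F(0)$ is bounded, so this difference is bounded in $L^2$ and tends to zero in $L^{4/3}$. H\"older's inequality and $E\Gamma=0$ give $E[\Gamma\cdot K\av\ell_N]\to0$. Since $w\ge K^{-2}$, this proves \eqref{eq:err}.

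\emph{Step 3: comparison of the posteriors.} By \eqref{eq:jef},
\[
(\xi_M-\xi_L)\cdot(\av\ell_M-\av\ell_L)-(M-L)(\av D_M-\av D_L)\ge0 .
\]
For each $N$, the vector $\xi_M-\xi_L$ equals $(b_M-b_L)\xi_N/b_N$ plus a bounded deterministic multiple of $\Gamma$. Take expectations, use \eqref{eq:D}, \eqref{eq:parts} and \eqref{eq:err}, and divide by $K$. We obtain the analogue of \eqref{eq:normal},
\[
\{b(\beta)-b(\alpha)\}\{b(\beta)v_M-b(\alpha)v_L\}-\frac{\beta-\alpha}2(q_M+v_M-q_L-v_L)\ge-o(w).
\]
This is \eqref{eq:key} with $c=o(w)$. Put $Q_N=(1-a)^2(\bar q_N+2a\bar v_N)$. Lemma \ref{lem:alg} and the definition of $\kappa$ give
\[
Q_M\le\kappa(\theta^*)\rho\,Q_L+o(w).
\]
As $w=O(Q_L+Q_M+K^{-2})$, it follows that $w=O(Q_L+K^{-2})$. Finally, $H_N=K^2\{Q_N+o(w)\}$ by \eqref{eq:parts}. Therefore,
\[
H_M-H_L\le-K^2Q_L\{1-\kappa(\theta^*)\rho-o(1)\}+o(1),
\]
which proves the lemma.
\epf

\pf{ of Theorem \ref{thm:dom}}Note that $\alpha+\beta\ge1$. If one of the assertions fails, there is a sequence of populations with $K\to\infty$, $R_M\ge R_L$ and $\theta\to\theta^*\in\Delta$. For (iii), the limit is the given point. We derive a contradiction in four cases.

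\emph{Case 1: $\theta^*\in S\cap\Delta^\circ$.} In all three parts, $\kappa(\theta^*)\rho<1$. Since $2L+L'-K\ge1$, Lemma \ref{lem:main} and \eqref{eq:diff} give
\[
\limsup(R_M-R_L)\le-(\beta-\alpha)(1-|\theta^*|^2)<0 .
\]
This proves (iii).

\emph{Case 2: $\theta^*\notin S$ and $S^*$ is a single point $p^*$.} By Lemma \ref{lem:conc}, $R_N/K^2\to(1-a)^2|p^*-\theta^*|^2>0$. Hence $R_M/R_L\to t^2<1$.

Under the assumptions of (ii), $S^*$ is always a single point. Indeed, the midpoint of two distinct maximizers would be a maximizer in the interior of $S$. By concavity, all three points would then maximize $\sum_i\theta^*_i\log p_i$ over $\Delta$, whereas the only such point is $\theta^*$. This proves (ii).

For the rest of the proof, $m=2$ and we identify vectors with their first coordinates. The risk $R_N$ is twice the mean squared error of that coordinate.

\emph{Case 3: $\theta^*\notin S$ and $S^*$ is not a single point.} Then $S^*=\{p_-,p_+\}$, where $0<p_-<\theta^*<p_+<1$ and $(p_-,p_+)$ is a component of $[0,1]\setminus S$. Suppose that $T_N/N$ is near $\theta^*$. The likelihood on $[p_+,1]$ is largest at $p_+$, and on $[p_+,p_++1/N]$ it is at least a positive constant times that value. The same holds on the other side. By (R2), the posterior log odds of $[p_+,1]$ against $[0,p_-]$ are
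\[
(T_N-N\theta^*)\log\frac{p_+(1-p_-)}{p_-(1-p_+)}+O(\log K).
\]
Pass to a subsequence on which $\sqrt K(\theta-\theta^*)/\sqrt{\theta^*(1-\theta^*)}\to z\in[-\infty,\infty]$. Put $s_a=\sqrt{a/(1-a)}$ and let $\Phi$ be the standard normal distribution function. Lemmas \ref{lem:conc} and \ref{lem:coup} give
\[
\frac{R_N}{2K^2}\to(1-a)^2\{\Phi(zs_a)(p_+-\theta^*)^2+\Phi(-zs_a)(p_--\theta^*)^2\}>0 .
\]
We have $\Phi(xs_\beta)\le(s_\beta/s_\alpha)\Phi(xs_\alpha)$ for all $x$, by monotonicity for $x\le0$ and by concavity for $x>0$. Hence
\[
\lim R_M/R_L\le t^2s_\beta/s_\alpha=t\,b(\beta)/b(\alpha)<1 .
\]

\emph{Case 4: $\theta^*\in S\cap\{0,1\}$.} By symmetry, let $\theta^*=0$, and take $c$ and $g$ from (R1). Replace $\mu$ on $(r_K,1)$ by the measure $g(0+)p^{c-1}dp$, where $r_K\to0$ sufficiently slowly. By Lemma \ref{lem:conc}, applied to $\mu$ and to ${\rm Beta}(c,1)$, this changes $R_N$ by $o(1)$.

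The posterior now has density $1+o(1)$, uniformly, with respect to ${\rm Beta}(T_N+c,N-T_N+1)$. That distribution has standard deviation $O(\sqrt{T_N+1}/K)$, so
\[
\av p_N=\frac{T_N+c}{N+c+1}+o\big(\sqrt{T_N+1}/K\big).
\]
Thus
\[
\xi_N+(K-N)\av u_N=\frac{(K+c+1)\xi_N+(K-N)\{c-(c+1)\theta\}}{N+c+1}+o\big(\sqrt{T_N+1}\big),
\]
and
\[
\frac{R_N}2=K\theta\,\frac{1-a}a+c^2\Big(\frac{1-a}a\Big)^2+o(K\theta+1).
\]
Since $(1-a)/a$ is strictly decreasing, $R_M<R_L$ for large $K$. This proves (i).
\epf

\section{Failure of Dominance}
Here, we show that the two main restrictions in Theorem \ref{thm:dom} are needed. The first result concerns the condition number.

\begin{thm}\label{thm:low}
Assume \eqref{eq:frac} with $\beta<1$, and let $m\ge3$. Let $S\subset\Delta^\circ$ be compact and convex with nonempty interior. For every $C<\kappa_St^2$, there is a subgroup prior whose hyperprior has support $S$ and for which
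\[
R(\Kh(\X,\Y),\K)>C\,R(\Kh(\X),\K)
\]
holds at some population $\K$ for every large $K$.
\end{thm}

Suppose in addition that $S$ is strictly convex and $2L+L'>K$. By \eqref{eq:rho} and Theorems \ref{thm:dom} and \ref{thm:low}, the statement that every hyperprior with support $S$ gives dominance for all large $K$ is
\[
\text{true if}\quad\frac{1-\alpha}{1-\beta}>\sqrt{(2+1/\alpha)\kappa_S},
\qquad\text{and false if}\quad\frac{1-\alpha}{1-\beta}<\sqrt{\kappa_S}.
\]
For $\alpha\ge1/2$, the two bounds differ by a factor of at most two, whatever $m$ and $S$ are.

Moreover, $\kappa$ is unbounded when $m\ge3$. To see this, let $\theta_1\to0$ with the other coordinates equal, and compare the directions $e_1-e_2$ and $e_2-e_3$. So no sampling fractions with $\beta<1$ work for all subgroup priors. A census, $M=K$, never increases the risk under a subgroup prior, because then $R_M=0$. The second result shows that even this fails once the probabilities within subgroups are random.

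\begin{thm}\label{thm:cell}
Assume \eqref{eq:frac}, where $M=K$ is allowed, and let $m,n\ge2$. Let $C>0$ and $\eta\in(0,1)$. There is a hyperprior $\nu$, invariant under all permutations of the $mn$ cells, that has mass $1-\eta$ at the uniform table and its remaining mass within distance $\eta$ of that table, and for which
\[
R(\Kh(\X,\Y),\K)>C\,R(\Kh(\X),\K)
\]
holds at some population $\K$ for every large $K$.
\end{thm}

Both theorems use one construction. Let $p$ denote either the subgroup probabilities or the cell probabilities, and let $\vartheta$ denote the corresponding population proportions. Let $S$ be a compact convex subset of the open simplex with an interior point $p^0$.

Take finitely many linear spaces $V_k$ of vectors with zero sum, and exponents $A_k\ge0$. The hyperprior is a mixture with positive weights. Its $k$-th component has density proportional to $|p-p^0|^{A_k}$ with respect to Lebesgue measure on $S\cap(p^0+V_k)$. If $V_k=\{0\}$, the component is the point mass at $p^0$ and $A_k=0$. We consider populations with
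\[
\vartheta=p^0+\varepsilon z+O(1/K),\qquad\varepsilon=\sqrt{(\log K)/K},
\]
where $z$ is a fixed vector with zero sum. They exist for large $K$ by rounding.

To the data we attach a positive definite quadratic form $J$. For a subgroup prior and data $T_N$, it is $J(x)=a|x|_{p^0}^2$. For a hyperprior on the cells and data $\X$ or $(\X,\Y)$, it is, respectively,
\[
J_1(x)=\alpha\sum_{i,j}\frac{x_{i,j}^2}{p^0_{i,j}}\qquad\text{or}\qquad
J_2(x)=J_1(x)+(\beta-\alpha)\sum_i\frac{x_{i,\cdot}^2}{p^0_{i,\cdot}} .
\]
The \emph{cost} of a pair $(k,x)$ with $x\in V_k$ is $A_k+\dim V_k+J(x-z)$.

\begin{lem}\label{lem:lap}
Let $\mathcal M$ be the finite set of points $x$ that occur in pairs of minimal cost. Then, with $\av{\cdot}$ denoting posterior expectation,
\[
E\av{{\rm dist}((p-p^0)/\varepsilon,\mathcal M)^2}\to0 .
\]
\end{lem}

\pf{}Let $\Lambda(p)$ be the log likelihood ratio of $p$ to $\vartheta$, and write $E\Lambda(p)=-KD(p)$. The function $D$ is a positive combination of one or two Kullback--Leibler divergences. It satisfies $D(p)\ge c|p-\vartheta|^2$ for a fixed $c>0$, and $D(p)=\{1/2+o(1)\}J(p-\vartheta)$ as $p\to p^0$ and $K\to\infty$. Since $\Lambda$ is linear in the counts and the logarithm is Lipschitz away from zero,
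\[
|\Lambda(p)+KD(p)|\le U\sqrt K\,|p-\vartheta|,\qquad p\in S,
\]
for a random variable $U\ge0$ with $EU^2=O(1)$.

The ball $|p-p^0|\le\varepsilon$ has prior mass at least a fixed negative power of $K$. Hence the prior integral of $e^\Lambda$ is at least $\exp\{-C_1(\log K+U^2)\}$ for a constant $C_1$. Also,
\[
\Lambda(p)\le-cK|p-\vartheta|^2/2+U^2/(2c).
\]
For a large constant $C_2$, the posterior probability of $K|p-\vartheta|^2>C_2(\log K+U^2)$ is therefore at most $K^{-2}$. With $x=(p-p^0)/\varepsilon$, we always have $|x|^2=O(K)$, so $\av{|x|^2}=O(1+U^2/\log K)$. Thus the event $U>(\log K)^{1/4}$ contributes $o(1)$ to the expectation in the lemma.

On the complementary event, the same bound lets us restrict $x$ to a fixed large ball containing $\mathcal M$ in its interior. On that ball, $\Lambda=-(\log K)\{J(x-z)+o(1)\}/2$ uniformly. The $k$-th component of the unnormalized posterior is then
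\[
K^{-\{A_k+\dim V_k+J(x-z)+o(1)\}/2}\,|x|^{A_k}dx\qquad\text{on }V_k,
\]
with the obvious reading for a point mass. For each $r>0$, there is $c'>0$ such that the cost exceeds its minimum by at least $2c'$ whenever ${\rm dist}(x,\mathcal M)\ge r$. It exceeds the minimum by at most $c'$ on a fixed set of positive measure in a minimizing component. Hence ${\rm dist}(x,\mathcal M)\ge r$ has posterior probability $o(1)$, uniformly on this event.
\epf

\pf{ of Theorem \ref{thm:low}}Choose an interior point $p^0$ of $S$ with $\kappa(p^0)t^2>C$. Since $\dim\Hc\ge2$, there are $e,f\in\Hc$ that are orthonormal for $|\cdot|_{p^0}$ and satisfy $|f|^2/|e|^2=\kappa(p^0)$. Let $z=z_1e+z_2f$, where $z_2>0$ and $z_1^2=z_2^2+1$. Take three components:
\[
(V_1,A_1)=(\mathbb Rf,\,0),\qquad(V_2,A_2)=\Big(\mathbb Re,\,\frac{\alpha+\beta}2\Big),\qquad(V_3,A_3)=(\Hc,\,z_1^2+1).
\]
The third makes the support equal to $S$. The smallest costs in the three components are
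\[
1+az_1^2,\qquad1+\frac{\alpha+\beta}2+az_2^2,\qquad z_1^2+m .
\]
The third exceeds the first, and the first minus the second is $a-(\alpha+\beta)/2$. Hence $\mathcal M=\{z_2f\}$ for $N=L$ and $\mathcal M=\{z_1e\}$ for $N=M$. By Lemma \ref{lem:lap} and $E|\xi_N|^2=O(K)$,
\[
\frac{R_L}{K\log K}\to(1-\alpha)^2z_1^2|e|^2,\qquad\frac{R_M}{K\log K}\to(1-\beta)^2z_2^2|f|^2 .
\]
Choose the cells so that $|K_{i,j}-K_{i,\cdot}/n|\le1$. Then $W=O(K)$, and the ratio of the risks tends to $\kappa(p^0)t^2z_2^2/(z_2^2+1)$. This exceeds $C$ if $z_2$ is large.
\epf

\pf{ of Theorem \ref{thm:cell}}Let $p^0$ be the uniform table. Let $S$ be a closed ball about $p^0$, of radius at most $\eta$, in the open simplex. Let $\mathcal W$ be the space of tables with zero row sums. Since $m,n\ge2$, it is a nonzero proper subspace of the space of tables with zero total.

Fix a unit vector $f\in\mathcal W$ and $\delta\in(0,1)$ with $\delta^{-2}>C$. Choose a table $g$ with zero total and $|g-f|<\delta$ such that no cell permutation of $g$ lies in $\mathcal W$. This excludes only finitely many proper subspaces. Let $V$ be the union of the lines spanned by the cell permutations of $g$. Let $\nu$ put mass $1-\eta$ at $p^0$ and spread mass $\eta$ uniformly over $S\cap(p^0+V)$.

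Put $c_0=J_1(f)=J_2(f)$ and $c_k=\min_{x\in V}J_k(x-f)$ for $k=1,2$. Since $J_1(x)=\alpha mn|x|^2$, we have $c_1\le\delta^2c_0<c_0$. Every nonzero $x\in V$ has a nonzero row sum, so $J_2(x-f)>J_1(x-f)\ge c_1$. At $x=0$ the value is $c_0>c_1$. Hence $c_1<c_2\le c_0$, and there is $s>0$ with
\[
1+s^2c_1<s^2c_0<1+s^2c_2 .
\]
Take $z=sf$. The point mass has cost $s^2c_0$ for both kinds of data. The smallest cost on the lines is $1+s^2c_1$ given $\X$, and $1+s^2c_2$ given $(\X,\Y)$.

Given $\X$, the minimizers are thus the points of $V$ nearest to $z$, and they lie within distance $s\delta$ of $z$. The error of $\Kh(\X)$ is $\X-L\vartheta+(K-L)\av{p-\vartheta}$. By Lemma \ref{lem:lap} and Jensen's inequality,
\[
\limsup\frac{R(\Kh(\X),\K)}{K\log K}\le(1-\alpha)^2s^2\delta^2 .
\]
Given $(\X,\Y)$, we have $\mathcal M=\{0\}$. By Proposition \ref{prp:est},
\begin{align*}
\widehat K_{i,j}(\X,\Y)-K_{i,j}={}&(X_{i,j}-L\vartheta_{i,j})+(Y_i-L'\vartheta_{i,\cdot})\av{p_{i,j}/p_{i,\cdot}}\\
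&+(K-L)\av{p_{i,j}-\vartheta_{i,j}}-L'\av{(p_{i,\cdot}-\vartheta_{i,\cdot})p_{i,j}/p_{i,\cdot}} .
\end{align*}
Divide by $K\varepsilon$. The first two terms tend to zero in $L^2$. By Lemma \ref{lem:lap}, the third tends to $-(1-\alpha)z_{i,j}$ in $L^2$, and the fourth tends to zero in $L^2$ because $z_{i,\cdot}=0$. Therefore,
\[
\frac{R(\Kh(\X,\Y),\K)}{K\log K}\to(1-\alpha)^2s^2 ,
\]
and the theorem follows from $\delta^{-2}>C$.
\epf

\section{Discussion}
The threshold of Hamura (2022b) comes from the first term of \eqref{eq:diff}, which does not involve the hyperprior. Near the support of the hyperprior, the remaining term contracts asymptotically beyond the same threshold, provided that errors are measured by the Fisher information. With two subgroups, this measure is proportional to squared error. With three or more, additional data can move the posterior to a point that is closer in Fisher distance and farther in Euclidean distance. Theorem \ref{thm:low} quantifies this effect.

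Several questions remain. Our hypergeometric results hold for all large $K$, where how large depends on the hyperprior, and they do not cover $2L+L'=K$ or $L'=o(K)$. For $m\ge3$, the exact constant between the two bounds that follow Theorem \ref{thm:low} is unknown. It would also be useful to describe the hyperpriors on all the cell probabilities for which an aggregated census is always beneficial.

\end{document}
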